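# Ramsey in reverse: optimal inference on spatial interaction functions with multiple equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the interaction function of a nonlinear spatial autoregression, and test its linearity, from one cross-section and without a contraction condition. There may be exponentially many equilibria, and the outcomes need not obey a law of large numbers. The equilibrium may be selected by any unknown rule that depends on payoffs and sunspots. Our method uses the fact that the covariates are independent across units given the entire outcome vector. For smoothness $\nu$, on any network of bounded average degree, the estimator converges at rate $n^{-\nu/(2\nu+1)}$ and the test detects all departures from linearity of order $n^{-2\nu/(4\nu+1)}$. These are the rates of ordinary nonparametric regression, and we show that they are minimax. With normal data, a RESET regression run in reverse is exact in finite samples.

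*Keywords:* Spatial autoregression, Multiple equilibria, Specification testing, Minimax rates.

*JEL Classification:* C14, C31, C57.

## 1 Introduction

The spatial autoregressive (SAR) model lets each unit's outcome depend on a weighted average of its peers' outcomes. Applied work nearly always takes this dependence to be linear, although its curvature governs how a network responds to shocks (Acemoglu et al., 2016). Gupta, Lee and Rossi (2024), henceforth GLR, propose a linearity test modelled on the RESET test of Ramsey (1969). One reason they give for caring about nonlinearity is that it can produce multiple equilibria.

Existing theory does not cover that case. The usual argument makes the model a contraction, deduces uniqueness and near-epoch dependence, and applies the limit theorems of Jenish and Prucha (2012). To our knowledge, all estimation theory for nonlinear SAR models requires contraction or weakly dependent outcomes; see Xu and Lee (2015), Jenish (2016), Hoshino (2022) and Yang et al. (2025). GLR and Comola et al. (2026) assume directly that certain covariances are summable. With multiple equilibria, one coin toss can move every outcome at once, and such conditions fail.

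Endogeneity is a second obstacle. Instrumenting the spatial lag leads to a nonparametric instrumental variables problem (Hoshino, 2022; Tchuente, 2026). In a linear SAR with normal errors, the operator to be inverted is a Gaussian convolution. For such operators the general theory gives only logarithmic rates over classes of finite smoothness (Chen and Reiss, 2011).

We remove both obstacles by regressing the covariate on the outcome and its spatial lag. The outcome vector reveals each unit's payoff type. If the equilibrium is selected on the basis of payoffs, it reveals nothing more about how a type divides into covariate and disturbance. The reverse regression therefore has a fixed design and independent errors, however dependent the outcomes are.

For normal data this gives an exact $F$ test at once. For unknown distributions the reverse regression has an unknown link function, and its design is chosen by the unknown selection rule. Most of our work goes into showing that no equilibrium can make this design uninformative. We obtain an estimator with the rate of Stone (1982) and a test with the separation rate of Ingster (1993). Both hold uniformly over networks, selection rules and distributions, and they permit conditional heteroskedasticity. We assume no completeness or eigenvalue condition.

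Reverse regression is an old device (Goldberger, 1984; Li, 1991). The closest antecedent of its use here is the identification analysis of Matzkin (2008) and Berry and Haile (2018). They eliminate a Jacobian by comparing outcome densities across covariate values, for uniquely solvable systems of fixed dimension. Payoff-based selection appears in the discrete games of Bajari et al. (2010). Menzel (2025) and Gao and Li (2026) allow multiple equilibria in a single network, but study exposure effects and network formation respectively.

Section 2 sets out the model, and Section 3 constructs the estimator and tests. Section 4 contains the main results. Section 5 examines selection rules that are not payoff-based, and Section 6 concludes. Proofs are in Appendix A.

## 2 Basic setup and examples

Let $W$ be a known nonrandom $n\times n$ matrix with rows $w_i'$ and zero diagonal. We observe one realization of $(x,y)$, where

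$$
y_i=h(s_i)+v_i,\qquad s_i=w_i'y,\qquad v_i=\beta x_i+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}
$$

The interaction function $h$ is unknown and includes the intercept. The null hypothesis $\mathcal H_0$ is that $h$ is affine. The covariate $x_i$ is scalar; other covariates may be absorbed in $\epsilon_i$ if the assumptions below continue to hold. Scalar functions act on vectors coordinatewise.

The solutions of (2.1) are the Nash equilibria of the game with payoffs $y_i\{h(s_i)+v_i\}-y_i^2/2$. We call $v_i$ the *type* of unit $i$.

**Assumption 1.** (i) The pairs $(x_i,\epsilon_i)$ are i.i.d., and $y$ solves (2.1) almost surely. (ii) Given $v=(v_1,\dots,v_n)'$, $y$ is independent of $x$.

Two draws of $(x,\epsilon)$ with the same types define the same game, and part (ii) says that they are played in the same way. It is automatic under uniqueness. It covers extremal equilibria, welfare or potential maximizers, limits of best-response dynamics from an independent starting point, and sunspot mixtures of these. The rule may depend discontinuously on all $n$ types.

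**Example 1** (*Tax competition with strong reactions*). Let $W$ be row-stochastic, $h(z)=3\tanh z$ and $\beta=1$. Let $x_i$ and $\epsilon_i$ be independent and uniform on $[-1/2,1/2]$. The best-response map preserves both $[1,4]^n$ and $[-4,-1]^n$, so there is always a high-tax and a low-tax equilibrium. If a fair coin chooses between them, the variance of the average outcome is at least one for every $n$.

**Example 2** (*Exponentially many equilibria*). Arrange the units in reciprocal pairs with unit weights, and let $h(z)=2\sin 2\pi z$. Put $E_+=\mathbb Z+[-1/8,1/8]$ and $E_-=E_++1/2$. For every $v$ and every sign vector $\sigma$, there is an equilibrium with $s_i\in E_{\sigma_i}$ for all $i$.

To see this for the pair $(1,2)$, let $Y_1$ be the component of $E_{\sigma_2}$ with centre nearest $v_1$, and define $Y_2$ symmetrically. On each component $h$ is monotone, with $|h'|>8$ and range $[-\sqrt2,\sqrt2]$. Since $|y_i-v_i|\le5/8$ on $Y_i$, the map

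$$
(y_1,y_2)\mapsto\big(h|_{Y_1}^{-1}(y_2-v_2),\ h|_{Y_2}^{-1}(y_1-v_1)\big)
$$

is a contraction of $Y_1\times Y_2$. Its fixed point is the required equilibrium.

## 3 Estimator and test statistics

### 3.1 The reverse regression

Let $m(z)=\mathbb E(x_i\mid v_i=z)$ and $\xi_i=x_i-m(v_i)$.

**Lemma 1.** *Under Assumption 1, the $x_i$ are independent given $y$, and the law of $x_i$ given $y$ is its law given $v_i$. In particular,*

$$
x_i=m\big(y_i-h(s_i)\big)+\xi_i, \tag{3.1}
$$

*where, given $y$, the $\xi_i$ are independent with mean zero.*

For normal data $m$ is affine, and (3.1) gives a RESET test with the roles of $x$ and $y$ exchanged. Take any basis functions $\psi_1,\dots,\psi_p$. Let $Z_0=(\mathbf 1,y,s)$ and $Z_1=(Z_0,\psi_1(s),\dots,\psi_p(s))$ have ranks $q_0<q_1<n$.

**Theorem 1.** *Let Assumption 1 hold with $(x_i,\epsilon_i)$ nondegenerate normal. Let $\mathcal F$ be the $F$ statistic comparing the least squares regressions of $x$ on $Z_0$ and $Z_1$. Under $\mathcal H_0$ and given $y$, $\mathcal F\sim F(q_1-q_0,n-q_1)$, for every $n$ and $W$. If $h$ is an affine function plus a combination of the $\psi_j$, the law is noncentral $F$ with parameter*

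$$
(m')^2\min_\pi\|h(s)-Z_0\pi\|^2/\operatorname{var}(\xi_i).
$$

When $m$ is unknown, a good fit in (3.1) recovers the types only up to a monotone transformation. We use a median restriction on $\epsilon_i$ to force this transformation to be linear, in the spirit of the transformation models of Horowitz (1996). The network then fixes its slope.

### 3.2 The estimator

Fix an integer $\nu\ge1$, a constant $K\ge2$ and a compact interval $I$. For integer $\gamma\geq 1$, let $\mathcal C^\gamma(L)$ contain the functions $\phi:\mathbb R\to\mathbb R$ such that $|\phi(0)|\le L$ and $\phi,\phi',\dots,\phi^{(\gamma-1)}$ are $L$-Lipschitz. Define

$$
\mathcal G=\{g\in\mathcal C^\nu(K):|g(z)|\le K+(1-1/K)|z|\text{ for all }z\},\qquad
\mathcal M=\{\mu\in\mathcal C^{2\nu}(K):\mu'\ge1/K\}.
$$

Let $\mathcal G_0$ be the affine members of $\mathcal G$. The growth bound ensures that equilibria exist. Slopes may be as large as $K$, which is arbitrary.

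Call $\phi^\circ$ a *$(\gamma,J)$-approximant* of $\phi\in\mathcal C^\gamma(L)$ if

$$
|\phi(z)-\phi^\circ(z)|\le CJ^{-\gamma}(1+|z|)^{2\gamma+1}\quad\text{for all }z,
$$

where $C=C(\gamma,L)$ is the constant supplied by the next lemma.

**Lemma 2.** *Let $\gamma,J\ge1$ be integers. (i) There is a linear space $\mathcal S_{\gamma,J}$ of piecewise polynomials, of dimension at most $CJ$ and not depending on $L$, that contains an approximant of every member of $\mathcal C^\gamma(L)$. (ii) Every subset of $\mathcal C^\gamma(L)$ contains a net: at most $e^{CJ}$ functions that include an approximant of each of its members.*

We use $(\gamma,J)$-nets with $J=\lceil n^{1/(2\gamma+1)}\rceil$, taking $\gamma=\nu$ for estimation and $\gamma=2\nu$ for testing. The candidate set $\Theta$ consists of triples $\theta=(g,\mu,b)$, where:

- $g$ runs over a net of $\mathcal G$ for estimation, and of $\mathcal G_0$ for testing;
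- $\mu$ runs over a net of $\mathcal M$;
- $b$ runs over a grid of mesh $1/n$ in $[1/K,K]$.

The implied types and reverse residuals are

$$
u_\theta=y-g(s),\qquad e_\theta=x-\mu(u_\theta).
$$

Let $\omega(z)=\min\{1,\operatorname{dist}(z,I^c)\}$. Let $\mathcal A$ contain zero and the functions $\omega\phi$, with $\phi$ in a net of $\mathcal C^\gamma(1)$. We measure violations of the median restriction by

$$
D(\theta)=\max_{a\in\mathcal A}\Big\{\sum_{i=1}^n a(x_i)\operatorname{sgn}(u_{\theta i}-bx_i)-n\int a^2\Big\}\ge0,
$$

a penalized moment criterion of the kind used by Dikkala et al. (2020). The estimator is

$$
\hat\theta=(\hat h,\hat m,\hat\beta)\in\arg\min_{\theta\in\Theta}\big\{\|e_\theta\|^2+D(\theta)\big\}. \tag{3.2}
$$

### 3.3 The test statistic

Now take $\gamma=2\nu$ and $p=J^2$. For $z\in\mathbb R^n$ write $\mathcal S_{\gamma,J}(z)=\{\phi(z):\phi\in\mathcal S_{\gamma,J}\}$. Let $P$ be the orthogonal projection on $\mathcal S_{\nu,p}(s)$. Let $\bar P$ be $P$ with its diagonal set to zero, a centring device used by Zheng (1996).

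The selection rule may create observations of high leverage. Mark them by the diagonal matrix $H$ with $H_{ii}=1(P_{ii}>1/\log n)$. Let $Q_\theta$ be the orthogonal projection on

$$
(I_n-P)\,\mathcal S_{2\nu,J}(u_\theta)+H\,\mathcal S_{2\nu,J}(u_\theta)+H\,\mathcal S_{\nu,J}(s),
$$

a space of dimension $O(\sqrt p)$. The statistic is

$$
\mathcal T=\frac1{\sqrt p}\,\min_{\theta\in\Theta}\,\max\big\{e_\theta'\bar Pe_\theta,\ \|Q_\theta e_\theta\|^2,\ D(\theta)\big\}. \tag{3.3}
$$

The first term is the reverse RESET quadratic form. The other two account for the unknown link and for high leverage. As in GLR, only linear interaction functions are fitted.

## 4 Asymptotic theory

The remaining conditions restrict the network, the function $h$ and the law of one pair $(x_i,\epsilon_i)$. None involves the equilibrium outcomes.

**Assumption 2.** The absolute row sums of $W$ are at most one. There is a set $U$ of at least $n/K$ units with $w_{ij}=0$ for all $i,j\in U$.

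By Turán's theorem, $U$ exists whenever the average number of peers is at most $(K-1)/2$. Hubs are allowed, and no geography is needed. Some such condition is required, because on the complete network $y_i$ is an affine function of $s_i$.

**Assumption 3.** $h\in\mathcal G$ and $\beta\in[1/K,K]$.

We thus take the sign of $\beta$ as known.

**Assumption 4.**
(i) A version of $m$ lies in $\mathcal M$. Also $\mathbb E(e^{t\xi_i}\mid v_i)\le e^{Kt^2}$ for all $t$, and $\mathbb Ee^{|v_i|/K}\le K$.
(ii) The density of $v_i$ is at most $K$, and that of $x_i$ given $v_i$ is at most $K$ on $I$. The density of $(x_i,\epsilon_i)$ is at least $1/K$ on $I\times[-1/K,1/K]$.
(iii) The median of $\epsilon_i$ given $x_i$ is zero.

The law in Example 1 satisfies this assumption with $m(z)=z/2$ and $I=[-1/4,1/4]$. Here is a nonparametric family that does so too.

**Example 3** (*Log-concave types*). Let $(x_i,v_i)$ have density $e^{-V}$. Suppose $V$ is strongly convex, its derivatives of orders $2,\dots,2\nu+1$ are bounded, and $V_{xv}\le-c<0$.

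The laws of $x_i$ given $v_i$ are then uniformly strongly log-concave, with bounded densities and variances bounded away from zero. Hence $m'=\operatorname{cov}(x_i,-V_v\mid v_i)$ lies between positive constants. Higher derivatives of $m$ are sums of joint cumulants of Lipschitz functions of $x_i$, so they are bounded. Parts (i) and (ii) therefore hold for any $I$ when $K$ is large. Part (iii) holds under conditional symmetry, which allows heteroskedasticity, or under independence after centring.

The function $h$ cannot be learned at values of the lag that the equilibrium never visits, so we measure error at the realized lags. Fix a nondegenerate compact interval $I_0$ in the interior of $I$, and put

$$
\mathcal I=\{i:v_i\in\beta I_0\},\qquad
d(g,h)^2=\frac1n\sum_{i\in\mathcal I}\{g(s_i)-h(s_i)\}^2,\qquad
\Delta_n=\min_{g\in\mathcal G_0}d(g,h).
$$

The set $\mathcal I$ trims extreme types. In Example 3 it can be made to contain an arbitrarily large fixed fraction of the units. Let $\mathcal P_n$ be the collection of all networks, parameters, distributions and selection rules that satisfy Assumptions 1–4.

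### 4.1 Estimation

**Theorem 2.** *For every $\eta>0$ there is a constant $C$ such that*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\ \mathbb P\Big\{d(\hat h,h)+|\hat\beta-\beta|>Cn^{-\nu/(2\nu+1)}\Big\}\le\eta .
$$

This is the rate for $h$ that would apply if the lag were exogenous and the observations independent.

### 4.2 Size and detection of local alternatives

**Theorem 3.** *For each $\alpha\in(0,1)$ there is a critical value $c_\alpha$, depending only on $(\alpha,K,\nu,I,I_0)$, with the following properties.*

*(i) $\limsup_n\sup_{\mathcal P_n:\,h\in\mathcal G_0}\mathbb P(\mathcal T>c_\alpha)\le\alpha$.*

*(ii) For every $\eta>0$ there is a constant $C$ such that*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\ \mathbb P\Big\{\mathcal T\le c_\alpha,\ \Delta_n>Cn^{-2\nu/(4\nu+1)}\Big\}\le\eta .
$$

The separation rate is of order $p^{1/4}/\sqrt n$. GLR obtain this order along a given sequence of directions, under weak dependence and assuming a positive noncentrality parameter. Part (ii) holds uniformly over directions and needs neither condition.

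### 4.3 Consistency

Since $\Delta_n$ depends on the equilibrium, a selection rule might try to hide nonlinearity by placing the lags where $h$ is close to a straight line. The next theorem shows that it cannot.

**Theorem 4.** *Let Assumptions 1–4 hold. Suppose every row of $W$ has absolute sum one, and every row and column has at most $K$ nonzero entries. Let $h$ be fixed and agree with no affine function on a set of positive Lebesgue measure. Then $\mathbb P(\mathcal T>c_\alpha)\to1$, uniformly over networks and selection rules.*

This covers every member of $\mathcal G$ that is strictly concave, strictly convex, or real analytic and not affine.

### 4.4 Optimality

**Theorem 5.** *Let $K$ be large enough that Assumption 4 holds for $\beta=1$ and independent standard normal $x_i,\epsilon_i$.*

*(i) There is $c>0$ such that, for every sequence of estimators $\tilde h$,*

$$
\liminf_n\ \sup_{\mathcal P_n}\mathbb P\{d(\tilde h,h)\ge cn^{-\nu/(2\nu+1)}\}\ge1/2 .
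$$

*(ii) For every $\eta>0$ there is $c>0$ such that every sequence of tests with level $\alpha$, in the sense of Theorem 3(i), satisfies*

$$
\liminf_n\ \sup_{\mathcal P_n}\mathbb P\{\text{accept},\ \Delta_n\ge cn^{-2\nu/(4\nu+1)}\}\ge1-\alpha-\eta .
$$

These bounds concern the class $\mathcal P_n$ as a whole. We do not claim optimality for each network separately.

## 5 Extension to unrestricted selection

Assumption 1(ii) fails if agents coordinate on their covariates directly. The estimator tolerates this when the number of equilibria is subexponential. Without any restriction, $h$ is not identified.

**Theorem 6.** *Maintain Assumptions 1(i) and 2–4 only.*

*(i) If (2.1) has at most $N_n$ solutions with probability tending to one, then*

$$
d(\hat h,h)+|\hat\beta-\beta|=O_p\big(n^{-\nu/(2\nu+1)}+\sqrt{\log N_n/n}\big).
$$

*(ii) Let $K$ be large, $n$ even and $a\in(0,1/2]$. There are two structures, with interaction functions $h$ and $g$, that generate the same $(W,x,y)$, although $|h(s_i)-g(s_i)|=a$ for every $i$.*

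## 6 Conclusion

Nonparametric inference on a spatial interaction function does not require a unique equilibrium or weakly dependent outcomes. Under payoff-based selection, conditioning on the outcomes removes the simultaneity, the selection rule and the ill-posedness of the instrumental variables approach.

The exact test of Theorem 1 needs only least squares. The general procedures establish what is attainable, but they use known smoothness bounds and a search over large finite sets, and $c_\alpha$ is conservative. Efficient implementations, and disturbances that are dependent across units, remain open.

## Appendix A

**Proof of Lemma 1.** Since $v=y-h(Wy)$, conditioning on $y$ is the same as conditioning on $(y,v)$. By Assumption 1(ii), the law of $x$ given $(y,v)$ is its law given $v$. This is a product law because the pairs $(x_i,v_i)$ are independent. ∎

**Proof of Theorem 1.** By Lemma 1, given $y$, the vector $x$ is normal with mean $m(0)\mathbf 1+m'\cdot(y-h(s))$ and covariance $\operatorname{var}(\xi_i)I_n$. The matrices $Z_0,Z_1$ are functions of $y$. Both claims follow from the normal linear model with fixed design. ∎

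**Proof of Lemma 2.** For integers $|k|\le\sqrt J+1$, put $J_k=\lceil J/(1+k^2)\rceil$. Then $\sum_kJ_k\le CJ$.

(i) Split $[k,k+1)$ into $J_k$ equal cells. Let $\mathcal S_{\gamma,J}$ contain the functions that are polynomials of degree below $\gamma$ on each cell and vanish elsewhere. Taylor's theorem gives an error of at most $LJ_k^{-\gamma}$ on $[k,k+1)$. Outside these intervals $z^2\ge J$, so

$$
|\phi(z)|\le L(1+|z|)\le LJ^{-\gamma}(1+|z|)^{2\gamma+1}.
$$

(ii) A Hölder ball of order $\gamma$ on a unit interval is covered by $\exp(C\varepsilon^{-1/\gamma})$ sup-norm balls of radius $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). On $[k,k+1]$, the functions $\phi/(1+|k|)$ lie in a fixed such ball. They therefore split into $e^{CJ_k}$ classes of diameter at most $J_k^{-\gamma}$. Intersect these partitions over $k$, and take one member of the given subset from each class that meets it. The tails are bounded as in (i). ∎

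**Bounds valid for all equilibria.** Let $|W|$ be the entrywise absolute value of $W$, and put

$$
\bar y=\sum_{k\ge0}(1-1/K)^k|W|^k(K\mathbf 1+|v|),\qquad \bar s=|W|\bar y .
$$

Every solution satisfies $|y|\le K\mathbf 1+|v|+(1-1/K)|W||y|$. Hence $|y|\le\bar y$ and $|s|\le\bar s$. The best-response map preserves the box $\{|y|\le\bar y\}$, so a solution exists by Brouwer's theorem. For $R>0$ define

$$
\mathcal E=\Big\{\sum_i(1+\bar y_i+\bar s_i)^{8\nu+2}\le Rn,\quad\max_i\bar y_i\le\log^2n\Big\}.
$$

Minkowski's inequality bounds each moment of $\bar y_i$ and $\bar s_i$ uniformly. Also $\max_i\bar y_i\le K(K+\max_i|v_i|)$. By Markov's inequality and Assumption 4(i),

$$
\mathbb P(\mathcal E^c)\le C(K,\nu)/R+o(1). \tag{A.1}
$$

From now on $n$ is large, and $c,C$ denote positive constants that may depend on $(K,\nu,I,I_0,R)$. All $o(1)$ terms are uniform over structures. On $\mathcal E$, a $(\gamma',J')$-approximant with $\gamma'\le2\nu$ satisfies

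$$
\|\phi(z)-\phi^\circ(z)\|^2\le Cn(J')^{-2\gamma'},\qquad z\in\{s,v,u_\theta\}. \tag{A.2}
$$

We repeatedly use $nJ^{-2\gamma}\le J$ and $|\Theta||\mathcal A|\le e^{CJ}$.

Call a Borel set $A\subset\{y:\|y\|^2\le Rn\}$ *$(k,\ell)$-thin* if there are $k$ coordinates each of which, once the other $n-k$ are fixed, is confined to a set of Lebesgue measure at most $\ell$.

**Lemma A1.** *The probability that (2.1) has a solution in a given $(k,\ell)$-thin set is at most $C^n\ell^k$.*

*Proof.* In any dimension, a ball of radius $r$ has volume at most $\int e^{\pi(r^2-\|z\|^2)}dz=e^{\pi r^2}$. By Fubini's theorem, a thin set $A$ has volume at most $\ell^ke^{\pi Rn}$.

The map $T(y)=y-h(Wy)$ is $(1+K)$-Lipschitz in the maximum norm. Covering by cubes shows that $\operatorname{vol}T(A)\le(1+K)^n\operatorname{vol}A$. There is a solution in $A$ exactly when $v\in T(A)$, and the density of $v$ is at most $K^n$. ∎

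The next lemma says that in no equilibrium is a unit's type nearly a function of its lag.

**Lemma A2.** *There is an event $\mathcal E'\subset\mathcal E$, determined by $v$, with $\mathbb P(\mathcal E\setminus\mathcal E')=o(1)$, on which the following holds. For every solution $y$ and every $n^{2/3}$-Lipschitz function $\phi$,*

$$
\sum_{i\in\mathcal I}\{v_i-\phi(s_i)\}^2\ge cn .
$$

*Proof.* Assumption 4(ii) gives $\mathbb P(v_i\in\beta I_0)\ge c$. So for some $c_1>0$ and $k=\lceil c_1n\rceil$, we have $|U\cap\mathcal I|\ge2k$ with probability $1-o(1)$. Work on this event and on $\mathcal E$.

Suppose that for some solution and some $\phi$ the sum is below $k\varepsilon^2$. Then $|v_i-\phi(s_i)|\le\varepsilon$ on a set $U'\subset U\cap\mathcal I$ of size $k$. Truncating $\phi$ to take values in $\beta I_0$ preserves this bound and the Lipschitz constant.

On $[-\log^2n,\log^2n]$, $\phi$ is within $2\varepsilon$ of a step function $\varphi$ with fixed cells of length $n^{-3/4}$ and bounded values in $\varepsilon\mathbb Z$. For fixed $\varepsilon$ and large $n$, there are at most $2^n$ such step functions. The solution therefore lies in one of at most $4^n$ sets

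$$
\{y:\|y\|^2\le Rn,\ |y_i-h(w_i'y)-\varphi(w_i'y)|\le3\varepsilon\ \text{ for all } i\in U'\}.
$$

For $i\in U'$, the lag $w_i'y$ involves no coordinate in $U'$. Each of these sets is thus $(k,6\varepsilon)$-thin. By Lemma A1, the probability that any of them contains a solution is at most $(4C)^n(6\varepsilon)^k$. This is below $e^{-n}$ for a small constant $\varepsilon$. ∎

We use two tail bounds. For independent $Z_i$ with $|Z_i|\le C$, and any $\varepsilon,q>0$, Bernstein's inequality gives

$$
\mathbb P\Big\{\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>\varepsilon\sum_i\mathbb EZ_i^2+C_\varepsilon q\Big\}\le2e^{-q}. \tag{A.3}
$$

For any vector $f$ determined by $y$, Lemma 1 and Assumption 4(i) give

$$
\mathbb P\{|\xi'f|>2\sqrt{Kq}\,\|f\|\mid y\}\le2e^{-q}. \tag{A.4}
$$

Taking $q=CJ+t$ with a large enough constant makes $e^{O(J)}$ such bounds hold simultaneously, outside an event of probability at most $e^{-t}$.

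Write $F_\theta=m(v)-\mu(u_\theta)$, so that $e_\theta=\xi+F_\theta$. In the estimation problem, and in the testing problem under $\mathcal H_0$, choose $\theta^\circ=(g^\circ,\mu^\circ,b^\circ)\in\Theta$ such that $g^\circ,\mu^\circ$ are approximants of $h,m$ and $|b^\circ-\beta|\le1/n$.

**Theorem A1.** *Let Assumptions 1–4 hold, let $\gamma\in\{\nu,2\nu\}$ and let $t\ge0$. On $\mathcal E'$, outside an event of probability at most $e^{-t}$:*

*(i) $\|F_{\theta^\circ}\|^2+D(\theta^\circ)\le C(J+t)$ whenever $\theta^\circ$ is defined;*

*(ii) for every $\theta=(g,\mu,b)\in\Theta$,*

$$
n\,d(g,h)^2+n(b-\beta)^2\le C\{\|F_\theta\|^2+D(\theta)+J+t\}.
$$

*Proof.* For each $\theta$ define the nonrandom functions

$$
\Lambda(z)=\mu^{-1}(m(z))/b,\qquad \rho(z)=\beta z-\Lambda^{-1}(z)=\beta z-m^{-1}(\mu(bz)).
$$

Since $m,\mu\in\mathcal M$, we have $c\le\Lambda'\le C$, $|\Lambda(0)|\le C$ and $\rho\in\mathcal C^{2\nu}(C)$. Put $\tau_i=u_{\theta i}/b$ and $r_i=\tau_i-\Lambda(v_i)$. Both are functions of $y$, and $|r_i|\le K^2|F_{\theta i}|$. Abbreviate $B_\theta=\|F_\theta\|^2+J+t$. Every use of (A.3) below is made simultaneously over $\Theta\times\mathcal A$.

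*Step 1: the median criterion is close to a population quantity.* The members of $\mathcal A$ are uniformly bounded, uniformly Lipschitz and supported on $I$. For $a\in\mathcal A$ put

$$
\Psi(z,v_i)=\mathbb E\{a(x_i)\operatorname{sgn}(z-x_i)\mid v_i\},\qquad G(a)=\mathbb E\,\Psi(\Lambda(v_i),v_i).
$$

Assumption 4(ii) gives $\mathbb E\{a(x_i)^2\mid v_i\}\le K\int a^2$. Apply (A.3) conditionally on $y$, using Lemma 1, and then twice to i.i.d. functions of $v_i$. For any fixed $\varepsilon>0$ we obtain

$$
\begin{aligned}
\Big|\sum_i\{a(x_i)\operatorname{sgn}(\tau_i-x_i)-\Psi(\tau_i,v_i)\}\Big|&\le\varepsilon n\int a^2+C_\varepsilon(J+t),\\
\Big|\sum_i\Psi(\Lambda(v_i),v_i)-nG(a)\Big|&\le\varepsilon n\int a^2+C_\varepsilon(J+t),\\
\sum_ia(\Lambda(v_i))^2&\le Cn\int a^2+C(J+t).
\end{aligned}
$$

The last line uses the bounded density of $\Lambda(v_i)$. Next, $\Psi(\tau_i,v_i)$ and $\Psi(\Lambda(v_i),v_i)$ differ by at most $2K$ times the integral of $|a|$ between $\tau_i$ and $\Lambda(v_i)$. So

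$$
|\Psi(\tau_i,v_i)-\Psi(\Lambda(v_i),v_i)|\le C|r_i|\{|a(\Lambda(v_i))|+|r_i|\}\le\varepsilon a(\Lambda(v_i))^2+C_\varepsilon r_i^2 .
$$

Combining these bounds with $\varepsilon$ small gives

$$
\Big|\sum_ia(x_i)\operatorname{sgn}(u_{\theta i}-bx_i)-nG(a)\Big|\le\frac n2\int a^2+CB_\theta. \tag{A.5}
$$

*Step 2: the criterion measures $\rho$.* Since $\Lambda$ is increasing, $\operatorname{sgn}(\Lambda(v_i)-x_i)=\operatorname{sgn}(\epsilon_i+\rho(x_i))$. Let $f_{x\epsilon}$ be the density of $(x_i,\epsilon_i)$. By the median restriction,

$$
G(a)=\int_Ia(z)\Big\{2\int_{-\rho(z)}^0f_{x\epsilon}(z,e)\,de\Big\}dz=\int_Ia\kappa\rho
$$

for a function $\kappa$ with $c\le\kappa\le C$. The upper bound holds because $f_{x\epsilon}\le K^2$ on $I\times\mathbb R$. The lower bound follows from Assumption 4(ii), because $|\rho|\le C$ on $I$. Thus (A.5) yields

$$
D(\theta)\le Cn\int_I\rho^2+CB_\theta. \tag{A.6}
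$$

For a small constant $c_2$ we have $c_2\rho\in\mathcal C^\gamma(1)$. Hence some $a\in\mathcal A$ satisfies $|a-c_2\omega\rho|\le CJ^{-\gamma}\omega$. Reducing $c_2$ if necessary, this $a$ has

$$
G(a)-\frac32\int a^2\ge(cc_2-3c_2^2)\int\omega\rho^2-CJ^{-\gamma}\int\omega|\rho|-CJ^{-2\gamma}\ge c\int\omega\rho^2-CJ^{-2\gamma}.
$$

Using (A.5) again,

$$
n\int\omega\rho^2\le C\{D(\theta)+B_\theta\}. \tag{A.7}
$$

At $\theta^\circ$ we have $|\rho|\le CJ^{-\gamma}$ on $I$, and

$$
|F_{\theta^\circ i}|\le|m(v_i)-\mu^\circ(v_i)|+K|h(s_i)-g^\circ(s_i)|.
$$

Now (A.2) and (A.6) prove (i).

*Step 3: the implied types are nearly proportional to the true ones.* Choose a compact interval $I_1$ with $I_0\subset\operatorname{int}I_1$ and $I_1\subset\operatorname{int}I$. Then $\omega\ge c$ on $I_1$. Put $\bar\rho(z)=\rho(\Lambda(z))=\beta\Lambda(z)-z$. We claim that

$$
\int_{\beta I_0}\bar\rho^{\,2}\le C\int_{I_1}\rho^2. \tag{A.8}
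$$

If $\Lambda(\beta I_0)\subset I_1$, this is a change of variables. Otherwise suppose that $\Lambda(z)>z^*=\max I_1$ for some $z\in\beta I_0$; the other endpoint is treated symmetrically. Then $\rho(z^*)>\beta z^*-z\ge c$. Since $\rho$ is Lipschitz, $\int_{I_1}\rho^2\ge c$. The left side of (A.8) is bounded, so the claim holds in this case too.

Apply (A.3) to the bounded variables $\bar\rho(v_i)^21(v_i\in\beta I_0)$. With (A.7) and (A.8), this gives

$$
\sum_{i\in\mathcal I}\bar\rho(v_i)^2\le C\{D(\theta)+B_\theta\}.
$$

Let $\delta=h-g$ and $\zeta=1-b/\beta$. Since $u_{\theta i}=v_i+\delta(s_i)$,

$$
\delta(s_i)+\zeta v_i=(b/\beta)(\beta\tau_i-v_i)=(b/\beta)\{\bar\rho(v_i)+\beta r_i\}.
$$

Therefore

$$
\sum_{i\in\mathcal I}\{\delta(s_i)+\zeta v_i\}^2\le C\{D(\theta)+B_\theta\}. \tag{A.9}
$$

*Step 4: the constant of proportionality is nearly one.* If $|\zeta|\ge n^{-1/2}$, then $-\delta/\zeta$ has Lipschitz constant at most $2K\sqrt n\le n^{2/3}$. By Lemma A2, the left side of (A.9) is then at least $cn\zeta^2$. If $|\zeta|<n^{-1/2}$, then $n\zeta^2\le J$. In both cases $n\zeta^2\le C\{D(\theta)+B_\theta\}$. Since $v_i$ is bounded on $\mathcal I$, substituting in (A.9) proves (ii). ∎

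**Proof of Theorem 2.** By (A.4), outside an event of probability at most $e^{-t}$,

$$
2|\xi'F_\theta|\le\tfrac12\|F_\theta\|^2+C(J+t)\quad\text{for all }\theta\in\Theta .
$$

Expand $\|e_\theta\|^2=\|\xi\|^2+2\xi'F_\theta+\|F_\theta\|^2$, and compare $\hat\theta$ with $\theta^\circ$ in (3.2). This gives

$$
\tfrac12\|F_{\hat\theta}\|^2+D(\hat\theta)\le\tfrac32\|F_{\theta^\circ}\|^2+D(\theta^\circ)+C(J+t).
$$

The two parts of Theorem A1 now show that, for all $t\ge0$,

$$
\mathbb P\big(\mathcal E'\cap\{d(\hat h,h)^2+(\hat\beta-\beta)^2>C(J+t)/n\}\big)\le2e^{-t}. \tag{A.10}
$$

Here $J/n\le2n^{-2\nu/(2\nu+1)}$. Choose $R$ and $t$ large, and use (A.1) and Lemma A2. ∎

**Proof of Theorem 3.** Here $\sqrt p=J$. The eigenvalues of $\bar P$ lie in $[-1,1]$, and $P,H,Q_\theta,F_\theta$ are functions of $y$. By Lemma 1,

$$
\mathbb E\{(\xi'\bar P\xi)^2\mid y\}\le C\operatorname{tr}P\le CJ^2 .
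$$

Apply (A.4) to the vectors $\bar PF_\theta$. Apply it also to a $1/2$-net of the unit sphere in the range of each $Q_\theta$, which has at most $5^{CJ}$ points. For any $\eta>0$ we can thus choose $R$, $t$ and $C$ so that, with probability at least $1-\eta-o(1)$, the event $\mathcal E'$ occurs, the conclusions of Theorem A1 hold, and

$$
|\xi'\bar P\xi|\le CJ,\qquad|\xi'\bar PF_\theta|\le C\sqrt J\,\|F_\theta\|,\qquad\|Q_\theta\xi\|^2\le CJ\quad\text{for all }\theta. \tag{A.11}
$$

We work on this event, and let constants depend on $\eta$.

(i) Under $\mathcal H_0$, Theorem A1(i) and (A.11) bound all three terms of (3.3) at $\theta^\circ$ by $CJ$. Take $\eta=\alpha$, and let $c_\alpha$ be this constant $C$.

(ii) Suppose $\mathcal T\le c_\alpha$. Fix a minimizing $\theta$, drop it from the notation, and let constants also depend on $c_\alpha$. Then $D\le CJ$ and $\|QF\|\le\|Qe\|+\|Q\xi\|\le C\sqrt J$. By Theorem A1(ii), it suffices to prove that $\|F\|^2\le CJ$.

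Although $F$ is not additive in $u$ and $s$, monotonicity of the link lets us compare it with a vector that is. Kalai and Sastry (2009) use monotonicity in a similar way. Define

$$
\psi=v-m^{-1}(\mu(u))=\phi_1(u)+\phi_2(s),
$$

where $\phi_1(z)=z-m^{-1}(\mu(z))$ lies in $\mathcal C^{2\nu}(C)$ and $\phi_2=g-h$ lies in $\mathcal C^\nu(2K)$. By the mean value theorem, $F_i=\bar m_i\psi_i$ with $\bar m_i\in[1/K,K]$.

Suppose a vector $\psi^\circ$ satisfies $\|\psi-\psi^\circ\|\le A_1$ and $F'\psi^\circ\le A_2\|\psi^\circ\|$. Then

$$
\|F\|^2/K\le F'\psi\le A_2(K\|F\|+A_1)+A_1\|F\|,
$$

and so

$$
\|F\|\le C(A_1+A_2). \tag{A.12}
$$

The same implication holds with $(HF,H\psi)$ in place of $(F,\psi)$.

Apply it first to $(HF,H\psi)$. Take $\psi^\circ=H\{\phi_1^\circ(u)+\phi_2^\circ(s)\}$, with approximants $\phi_1^\circ\in\mathcal S_{2\nu,J}$ and $\phi_2^\circ\in\mathcal S_{\nu,J}$. This vector is in the range of $Q$, so we may take $A_2=\|QF\|$. We have $\operatorname{tr}H\le(\log n)\operatorname{tr}P\le CJ^2\log n$ and $\max_i|s_i|\le\log^2n$. As $\nu\ge1$, we may take

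$$
A_1^2\le CnJ^{-4\nu}+CJ^{2-2\nu}(\log n)^{8\nu+5}\le CJ .
$$

Hence $\|HF\|^2\le CJ$.

Apply it next to $(F,\psi)$. Take $\psi^\circ=\phi_1^\circ(u)+\phi_2^\circ(s)$, now with $\phi_2^\circ\in\mathcal S_{\nu,p}$. By (A.2), $A_1^2\le CJ$. The vector $(I_n-P)\psi^\circ=(I_n-P)\phi_1^\circ(u)$ is in the range of $Q$, so we may take $A_2=\|PF\|+\|QF\|$. Thus

$$
\|F\|^2\le C(J+\|PF\|^2). \tag{A.13}
$$

Finally, by (A.11) and the bound on $\|HF\|$,

$$
\begin{aligned}
\|PF\|^2&=e'\bar Pe-2\xi'\bar PF-\xi'\bar P\xi+\sum_iP_{ii}F_i^2\\
&\le CJ+C\sqrt J\,\|F\|+\|F\|^2/\log n .
\end{aligned}
$$

Substituting in (A.13) gives $\|F\|^2\le CJ$ for large $n$. Hence $\Delta_n^2\le CJ/n\le Cn^{-4\nu/(4\nu+1)}$. ∎

**Proof of Theorem 4.** For each $i$ choose $j(i)$ with $|w_{ij(i)}|\ge1/K$. Say that distinct units $i,i'$ conflict if $w_{ij(i')}\ne0$ or $w_{i'j(i)}\neq0$. Each unit has at most $K^2+K$ conflicts, so there is a conflict-free set $U_1$ with $|U_1|\ge cn$. For some $c_1>0$ and $k=\lceil c_1n\rceil$, we have $|U_1\cap\mathcal I|\ge3k$ with probability $1-o(1)$. On $\mathcal E$, at most $k$ lags exceed a large constant $M$ in absolute value.

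Let

$$
\ell(\varepsilon)=\sup_{g\in\mathcal G_0}\operatorname{Leb}\{z\in[-M,M]:|h(z)-g(z)|\le2\varepsilon\}.
$$

Then $\ell(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise, compactness of $\mathcal G_0$ and the reverse Fatou lemma would give an affine function that equals $h$ on a set of positive measure.

Suppose $n\Delta_n^2<k\varepsilon^2$. Then $k$ units of $U_1$ satisfy $|s_i|\le M$ and $|h(s_i)-g(s_i)|\le2\varepsilon$, for some $g$ in a fixed finite $\varepsilon$-cover of $\mathcal G_0$ on $[-M,M]$. Each of these lags involves exactly one of the $k$ coordinates $y_{j(i)}$. So $y$ lies in one of at most $4^n$ sets, each $(k,K\ell(\varepsilon))$-thin. By Lemma A1, this has probability $o(1)$ when $\varepsilon$ is small.

On $\mathcal E$, therefore, $\Delta_n$ is bounded away from zero outside an event of probability $o(1)$. The result follows from (A.1) and Theorem 3(ii), since $R$ and $\eta$ are arbitrary. ∎

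**Proof of Theorem 5.** We embed the classical constructions of Stone (1982) and Ingster (1993). Set $w_{2j-1,2j}=1$ for $j\le n/2$ and all other weights to zero, and ignore any unpaired unit. Take $\beta=1$ and independent standard normal $x_i,\epsilon_i$.

Let $\varphi$ be a smooth function with values in $[0,1]$, equal to one on $[2/5,3/5]$ and zero outside $(1/5,4/5)$. For an integer $N$ and $\sigma\in\{-1,1\}^N$ put

$$
\varphi_k(z)=\varphi(Nz-k+1),\qquad A=c_0N^{-\nu},\qquad h_\sigma=A\sum_{k=1}^N\sigma_k\varphi_k .
$$

For small $c_0$ these functions lie in $\mathcal G$, and the equilibrium is unique. Even units have $y_i=v_i$. Odd units follow the normal regression $y_i-x_i=h_\sigma(s_i)+\epsilon_i$, with independent design points $s_i=v_{i+1}\sim N(0,2)$.

Let $\mathcal I'$ be the observable set of odd units with $y_i$ in the middle half of $I_0$. For small $A$, it is contained in $\mathcal I$ and contains all odd units with $v_i$ in the middle quarter. Split $[0,1]$ into $5N$ equal intervals, where $N\le2n^{2/5}$. By Chernoff's bound, with probability $1-o(1)$ each interval contains at least $cn/N$ lags from $\mathcal I'$ and at most $Cn/N$ lags of odd units. Call this event $\mathcal B$.

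(i) Take $N=\lceil n^{1/(2\nu+1)}\rceil$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{N/8}$ sign vectors that differ pairwise in at least $N/8$ places. Define the observable distance $d'\le d$ by replacing $\mathcal I$ with $\mathcal I'$. On $\mathcal B$, the corresponding functions are at least $cA$ apart in $d'$.

Their pairwise Kullback–Leibler divergences are at most $2nA^2\le2c_0^2N$. For small $c_0$, Fano's inequality shows that selecting the function $d'$-closest to $\tilde h$ errs with average probability at least $3/4$. An error on $\mathcal B$ implies $d(\tilde h,h_\sigma)\ge cA/2$, which proves (i).

(ii) Take $N=\lceil n^{2/(4\nu+1)}\rceil$. Choose points from the first, third and fifth parts of a cell $[(k-1)/N,k/N]$. There $h_\sigma$ takes the values $0,\pm A,0$, so any affine function misses one of them by at least $A/2$. On $\mathcal B$ there are $cn$ disjoint such triples of lags, and hence $\Delta_n\ge cA$.

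Condition on $x$ and the even units, whose joint law does not depend on $\sigma$. Consider the likelihood ratio of the uniform mixture over $\sigma$ to the null $h=0$. When the upper bounds on the counts hold, its second moment under the null is

$$
\prod_{k=1}^N\cosh\Big(A^2\sum_i\varphi_k(s_i)^2\Big)\le\exp(CA^4n^2/N)\le\exp(Cc_0^4).
$$

For small $c_0$, the total variation distance between the mixture and the null is therefore at most $\eta+o(1)$. The test accepts under the mixture with probability at least $1-\alpha-\eta-o(1)$, which proves (ii). ∎

**Proof of Theorem 6.** (i) Let $\mathcal N$ be the event that there are at most $N_n$ solutions. Define another selection rule that draws a solution uniformly on $\mathcal N$, and otherwise takes the lexicographically smallest one. Its law $\mathbb P^*$ satisfies Assumption 1. Given $(x,v)$ in $\mathcal N$, it assigns each solution probability at least $1/N_n$. So $\mathbb P\le N_n\mathbb P^*$ on subsets of $\mathcal N$.

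Apply (A.10) to $\mathbb P^*$ with $t=\log N_n+t'$. Under $\mathbb P$, the resulting error bound fails on $\mathcal E'\cap\mathcal N$ with probability at most $2e^{-t'}$. The event $\mathcal E'$ is determined by $v$, so its probability is the same under both laws. This proves (i).

(ii) In Example 2, take $\beta=1$ and independent standard normal $x_i,\epsilon_i$. Select the equilibrium using independent fair signs $\sigma_i$. Let $\chi$ be a smooth periodic function equal to $\pm1$ on $E_\pm$, and put $g=h-a\chi$. Then

$$
y_i=h(s_i)+x_i+\epsilon_i=g(s_i)+x_i+(\epsilon_i+a\sigma_i).
$$

The disturbances $\epsilon_i+a\sigma_i$ are i.i.d., symmetric and independent of $x$. Their density is proportional to $e^{-z^2/2}\cosh(az)$. Its negative logarithm has second derivative in $[3/4,1]$ and bounded higher derivatives. By Example 3, both structures satisfy Assumptions 1(i) and 2–4 for large $K$. They generate the same data, and $|h(s_i)-g(s_i)|=a$ for all $i$. ∎
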